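# Two Weak Tones Determine the Generic, Fully Driven Neural Network Upstream of a Recorded Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a recurrent neural network can be learned from the interaction of two weak waves of activity inside it. We consider finite Wilson–Cowan networks in which each cell has its own unknown time constant, self-connection and activation function. One flickering stimulus drives all the cells, and one signal is recorded, which may be the rate of a single cell. The wiring is arbitrary, provided that every cell has a path to a recorded cell. This condition is necessary. We prove that, for almost all parameters, the exact first- and second-order responses to two temporal frequencies determine every time constant and every effective synaptic weight, up to renumbering of cells. Uniqueness is global among networks with the given wiring. If a set of measure zero is excluded on each wiring, the responses also determine the wiring and the number of cells. In particular, they decide whether such a network is inhibition-stabilized, which the linear response need not do even for two cells. For a network with $p$ parameters and known wiring, almost any $p+1$ pairs of frequencies suffice.

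**Author Summary.** Very different circuits can act as the same linear filter. We show that this ambiguity typically disappears at the next order in stimulus contrast. When an image flickers at two frequencies, each cell generates a faint signal at their sum. In a standard rate model, these signals identify all the cells that contribute to them and all the connections between those cells. The result assumes noise-free data, generic parameters, and a stimulus that reaches every cell directly. It requires no regularity in the layout of the network.

## Introduction

Two waves that meet in a weakly nonlinear medium generate a third wave at the sum of their frequencies. Its amplitude is a function of two variables, and so it can carry information that is absent from an ordinary spectrum. Two-dimensional spectroscopy uses this fact to reveal the couplings inside molecules [1]. Combination frequencies have also long been measured in visual systems [2, 3].

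Savel'ev and Gepshtein [4] described visual responses as interference patterns in chains and arrays of Wilson–Cowan circuits [5]; see also [6]. They derived the filtering properties of a network from its connections, and proposed that measured responses could then be used to test hypotheses about the circuit. This proposal raises an inverse problem: do the responses single out the circuit? Unrecorded cells can distort inferred connections [7]. Even the basic question of whether a circuit is stabilized by inhibition [8] is usually addressed by intracellular recording or by stimulating interneurons [9, 10].

Several uniqueness theorems are known. Boyd and Chua treated systems that contain one static nonlinearity [11]. Albertini and Sontag showed that the complete input–output behavior determines a generic recurrent network whose cells share a known activation function [12]. Recent results on networks with unknown nonlinearities assume a known graph and a separate input to each node [13, 14]. With fewer inputs, local identifiability has been proved for layered feedforward networks with a known nonlinearity [15].

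Here we prove global uniqueness for generic recurrent networks with an unknown nonlinearity in every cell. We use one input signal shared by all cells, one output signal, and only the first two orders of the response. The result holds on every wiring in which all cells have a path to the recording site, including heterogeneous versions of the chains and arrays of [4].

The proof compares the tangent spaces of two networks that produce the same data. We take this idea from work on tensor decomposition [16] and rigidity of frameworks [17]. The main new step is to show that the individual cells can be read from the tangent space.

## Neural network with arbitrary wiring

### Model of a heterogeneous network

Consider $n$ cells with firing rates $r_i$ and a recorded signal $y$:

$$
\tau_i\frac{dr_i}{dt}=-r_i+g_i\Big(\sum_k w_{ik}r_k+b_iu(t)\Big),\qquad y=\sum_{i\in O}\tilde c_i r_i, \tag{1}
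$$

where

- $u(t)$ is the contrast of a fixed image, for example a uniform field;
- $b_i\neq0$ is the strength of the input to cell $i$, so the network is *fully driven*;
- $\tau_i>0$ is a time constant, and $g_i$ is a smooth activation function;
- $O$ is the nonempty set of recorded cells, which may consist of one cell.

A *wiring* $\mathcal G$ consists of the set $O$ and a directed graph with $m$ edges between distinct cells. For $k\ne i$ we require $w_{ik}=0$ unless $k\to i$ is an edge. The self-connections $w_{ii}$ are free parameters, as in the circuit of [4]. A wiring is *admissible* if every cell is recorded or has a directed path to a recorded cell.

### Parameters responsible for the response to weak stimuli

Let $\bar r$ be a linearly stable equilibrium at $u=0$. Let $g_i'>0$ and $g_i''$ be the derivatives of $g_i$ there. Substituting $r_i=\bar r_i+g_i'b_ih_i/\tau_i$ gives

$$
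\frac{dh_i}{dt}=-d_ih_i+v_i+q_iv_i^2+O(v_i^3),\qquad v_i=u+\sum_kW_{ik}h_k,\qquad y-\bar y=\sum_i c_ih_i, \tag{2}
$$

with

$$
d_i=\frac1{\tau_i},\qquad W_{ik}=\frac{w_{ik}\,g_k'\,b_k}{b_i\,\tau_k},\qquad q_i=\frac{g_i''b_i}{2g_i'},\qquad c_i=\frac{\tilde c_i\,g_i'\,b_i}{\tau_i},
$$

and $c_i=0$ outside $O$. We call $W_{ik}$ the *effective weights*. The substitution removes the units in which each cell's input and rate are measured. No recording of $y$ can determine those units when $g_i$ is unknown.

Put $A=W-\operatorname{diag}(d_i)$. From now on a *network* is the list $\theta=(A,c,d,q)$. Networks on $\mathcal G$ form a vector space $\Theta_{\mathcal G}$ of dimension

$$
p=3n+m+|O|.
$$

Stability, positive time constants and prescribed strict signs of the weights define an open subset of this space. A statement about almost every $\theta$ therefore applies to almost every stable excitatory–inhibitory network. In the proofs we allow complex parameters.

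### Response to two tones

Let $\mathbf 1$ be the column of ones, and define

$$
X(s)=(s-A)^{-1}\mathbf 1,\qquad Y(s)=c\,(s-A)^{-1},\qquad R_i(s)=(s+d_i)X_i(s).
$$

In the linear approximation, $u=e^{st}$ produces $h_i=X_i(s)e^{st}$ and $v_i=R_i(s)e^{st}$. A source added to the equation of cell $i$ reaches the output through the filter $Y_i$. Treating $q_iv_i^2$ as such a source gives the first two response kernels:

$$
H_1(s)=c\,X(s),\qquad H_2(s_1,s_2)=\sum_{i=1}^n q_i\,Y_i(s_1+s_2)\,R_i(s_1)\,R_i(s_2). \tag{3}
$$

Both are measurable. Take $u=a_1\cos\omega_1t+a_2\cos\omega_2t$ with incommensurate frequencies. To leading order in contrast, the steady response has complex amplitude $a_1H_1(\mathrm i\omega_1)$ at frequency $\omega_1$, and $a_1a_2H_2(\mathrm i\omega_1,\mathrm i\omega_2)$ at frequency $\omega_1+\omega_2$. These values determine the rational functions (3).

Write $\sigma=s_1+s_2$ and $\chi(s)=\det(s-A)$. The coefficients of the three polynomials

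$$
\Phi(\theta)=\big(\chi,\ \ \chi H_1,\ \ \chi(\sigma)\chi(s_1)\chi(s_2)H_2\big) \tag{4}
$$

are polynomials in $\theta$. If $H_1$ has $n$ distinct poles, the kernels determine $\chi$, and hence $\Phi(\theta)$.

When $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, we put

$$
e_a(s)=\frac1{s-\lambda_a},\qquad \mathcal E=\operatorname{span}(e_1,\dots,e_n).
$$

Diagonalizing $A$ shows that $H_1$ has all $n$ poles exactly when both $(X_i)$ and $(Y_i)$ are bases of $\mathcal E$.

## Ambiguity of responses to a single tone

Consider one excitatory and one inhibitory cell, with $d=(2,2)$ and $c=(1,0)$. The weight matrices

$$
W=\begin{pmatrix}3&-3\\4&-3\end{pmatrix}\qquad\text{and}\qquad W=\begin{pmatrix}1&-1\\4&-1\end{pmatrix}
$$

both give a stable circuit with $H_1=(s+2)/(s^2+4s+7)$. In the first, $A_{11}=1$, so the excitatory cell is unstable without feedback inhibition. In the second, $A_{11}=-1$. Thus the linear response does not decide whether a circuit is inhibition-stabilized.

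At second order, a single tone also produces a second harmonic and a shift of the mean rate. These are given by $H_2(s,s)$ and $H_2(s,-s)$. Their numerators in (4) have at most $3n$ and $n+1$ coefficients, the second numerator being even. Together with $\chi$ and $\chi H_1$, this makes $6n+1$ numbers.

A polynomial map has locally constant rank almost everywhere. So if $p>6n+1$, almost every network belongs to a family of dimension at least $p-6n-1$ with identical single-tone responses through second order.

A chain of $N$ excitatory–inhibitory nodes with nearest-neighbor coupling and one recorded cell has $n=2N$, $m=10N-8$ and $p=16N-7$. For $N\ge3$, the family has dimension at least $4N-8>0$. At this order in contrast, two different frequencies are needed.

## Networks determined by interference of two tones

### Uniqueness of the network

**Theorem.** *For every admissible wiring $\mathcal G$ one can choose a nonzero polynomial on $\Theta_{\mathcal G}$ so that the following holds. Call a network regular if the polynomial of its wiring does not vanish at it. Let $\theta\in\Theta_{\mathcal G}$ be regular, and let $\theta'$ be either*

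*(a) any network in $\Theta_{\mathcal G}$, or*

*(b) a regular network on any admissible wiring, with any number of cells.*

*If $\theta'$ has the same kernels $H_1$ and $H_2$ as $\theta$, then $\theta'$ is obtained from $\theta$ by renumbering the cells.*

On each wiring, the real networks that are not regular form a closed set of measure zero. Admissibility is necessary, because a cell with no path to $O$ has no effect on $y$. Some restriction on $\theta'$ is also necessary, because any cell can be split into two identical copies that share its output.

### Changes that preserve the linear response

For functions $f,f'$ of one variable, write

$$
f\circ f'=f(s_1)f'(s_2)+f'(s_1)f(s_2),\qquad f^{[2]}=f(s_1)f(s_2).
$$

Let $T(\theta)$ be the span of the $n^2+n$ functions

$$
Y_i(\sigma)R_i^{[2]},\qquad Y_i(\sigma)\,R_i\circ X_i,\qquad Y_i(\sigma)\Big[q_i\,R_i\circ\big((s+d_i)X_k\big)-q_kR_k^{[2]}\Big]\quad(k\ne i). \tag{5}
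$$

**Lemma 1.** *Suppose $H_1$ has $n$ distinct poles. Any first-order change of $\theta$ that preserves $\chi$ and $H_1$ changes $H_2$ by an element of $T(\theta)$.*

*Proof.* Write $A=S\operatorname{diag}(\lambda_a)S^{-1}$. Since no pole is missing, we can scale the columns of $S$ so that $S\mathbf 1=\mathbf 1$. Then $S$ depends smoothly on $\theta$, and $cS$ is the row of residues of $H_1$. We have

$$
X=S(e_1,\dots,e_n)^{\mathsf T},\qquad Y=(cS)\operatorname{diag}(e_a)S^{-1}.
$$

The poles and residues are unchanged to first order. Hence $\delta X=\xi X$ and $\delta Y=-Y\xi$, where $\xi=(\delta S)S^{-1}$. Differentiating (3) gives

$$
\delta H_2=\sum_iY_i(\sigma)\Big[\delta q_i\,R_i^{[2]}+q_i\,\delta d_i\,R_i\circ X_i\Big]+\sum_{i,k}\xi_{ik}Y_i(\sigma)\Big[q_iR_i\circ\big((s+d_i)X_k\big)-q_kR_k^{[2]}\Big].
$$

The terms with $k=i$ are multiples of $Y_i(\sigma)R_i^{[2]}$. All other terms are multiples of functions in (5). $\square$

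### Candidate cells

Consider triples $(\psi,x,\ell)$, where $\psi,x\in\mathcal E$ are nonzero and $\ell$ is a nonzero polynomial of degree at most one. Each entry is taken up to a constant factor. Such a triple is a *candidate* for a space $T$ if

$$
\psi(\sigma)\,(\ell x)\circ(\mu x)\in T\quad\text{for every polynomial }\mu\text{ of degree at most one.} \tag{6}
$$

Suppose $H_1$ has $n$ distinct poles. By the first two families in (5), the cells give $n$ distinct candidates $(Y_i,X_i,s+d_i)$ for $T(\theta)$. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $\mathcal G$ be admissible. For $\theta$ outside a proper algebraic subset of $\Theta_{\mathcal G}$, the kernel $H_1$ has $n$ distinct poles, and $T(\theta)$ has no candidates other than these $n$.*

### Proof of the theorem

Let $Z_{\mathcal G}$ be the Zariski closure of $\Phi(\Theta_{\mathcal G})$. Choose the polynomial in the theorem so that every regular $\theta$ has four properties.

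1. All $q_i$, all weights on edges, and all $c_i$ with $i\in O$ are nonzero.
2. The conclusions of Lemma 2 hold.
3. The image of the derivative of $\Phi$ at $\theta$ is the whole Zariski tangent space of $Z_{\mathcal G}$ at $\Phi(\theta)$.
4. For each wiring $\mathcal G'$ on $n$ cells, $\Phi(\theta)\in Z_{\mathcal G'}$ implies $Z_{\mathcal G}\subseteq Z_{\mathcal G'}$.

Property 3 holds outside a proper algebraic subset for every complex polynomial map, by generic smoothness [18]. Property 4 excludes finitely many proper algebraic subsets.

Let $\theta'$ have wiring $\mathcal G'$. In case (b), counting the poles of $H_1$ shows that it has $n$ cells. In both cases, therefore, $\Phi(\theta')=\Phi(\theta)$, and $(X_k')$ and $(Y_k')$ are bases of $\mathcal E$. Also $Z_{\mathcal G'}\subseteq Z_{\mathcal G}$. This is trivial in case (a), and follows from property 4 for $\theta'$ in case (b).

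Now vary $q_k'$ or $d_k'$ while keeping $A'$ and $c'$ fixed. The data move along a curve in $Z_{\mathcal G}$ through $\Phi(\theta)$, with $\chi$ and $H_1$ constant. The corresponding derivatives of $H_2$ are

$$
Y_k'(\sigma)\,(R_k')^{[2]}\qquad\text{and}\qquad q_k'\,Y_k'(\sigma)\,R_k'\circ X_k'.
$$

By property 3, the same first-order changes of the data can be produced by varying $\theta$. By Lemma 1, both functions lie in $T(\theta)$.

Thus every cell $k$ of $\theta'$ with $q_k'\ne0$ is a candidate for $T(\theta)$. By property 2 there is a cell $i(k)$ of $\theta$ with

$$
Y_k'\propto Y_{i(k)},\qquad X_k'=X_{i(k)},\qquad d_k'=d_{i(k)}.
$$

The second relation is an equality because both functions behave as $1/s$ at infinity.

The functions $Y_i(\sigma)R_i^{[2]}$ are linearly independent, since they tend to $Y_i(\sigma)$ as $s_1\to\infty$ with $\sigma$ fixed. Each occurs in $H_2$ with a nonzero coefficient. Comparing the two expressions (3) for $H_2$, we see that every $i$ occurs as some $i(k)$. So all $q_k'$ are nonzero and $k\mapsto i(k)$ is a bijection.

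After renumbering, $X'=X$ and $d'=d$. Then $A'X=sX-\mathbf 1=AX$ and $c'X=cX$. The $X_i$ are independent, so $A'=A$ and $c'=c$. Finally, (3) gives $q'=q$. $\square$

### Number of measurements

The next argument is a dimension count of the kind used by Sontag [19].

**Corollary.** *Let $\theta$ be a stable regular network with $p$ parameters, and let $P\ge p$. For almost every choice of $P+1$ frequency pairs $(\omega,\omega')$, the values $H_1(\mathrm i\omega)$ and $H_2(\mathrm i\omega,\mathrm i\omega')$ determine $\theta$, up to renumbering, among stable networks of kind (a) or (b) with at most $P$ parameters.*

*Proof.* Only finitely many wirings are involved. Consider the complex networks of kind (a) or (b) on these wirings that are not renumberings of $\theta$. They form a finite union of irreducible, locally closed algebraic sets of dimension at most $P$.

Choose a point in each set. By the theorem, its kernels differ from those of $\theta$. So at almost every frequency pair its denominators in (4) are nonzero and its measured values differ from those of $\theta$.

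After denominators are cleared, agreement at this pair is a polynomial condition that fails somewhere on each set. Imposing it lowers the dimension by at least one. After $P+1$ such steps no network remains. The unsuccessful choices of frequencies form a semialgebraic set, which has measure zero by Fubini's theorem. $\square$

### Consequences for neural chains and arrays

The finite chains and square arrays of [4] have strongly connected graphs, so they are admissible whichever cell is recorded. A uniform field drives their excitatory and inhibitory cells with strengths $\alpha$ and $1-\alpha$, which are positive for $0<\alpha<1$.

An exactly homogeneous chain of two or more nodes is not regular, since mirror-image cells have the same $X_i$. It becomes regular with probability one under any perturbation of its parameters that has a density, however small the perturbation. For a stable regular chain of $N$ nodes, almost any $16N-6$ two-tone measurements at one cell determine $\theta$ among chains with that wiring. They therefore determine the following properties.

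- **Cell types.** The effective weight $W_{ik}$ has the sign of $w_{ik}$, so each cell is identified as excitatory or inhibitory.
- **Inhibition stabilization.** The matrix $A$ is the Jacobian of (1) in rescaled coordinates. The network is inhibition-stabilized exactly when the excitatory block of $A$ is unstable.
- **Spatial responses.** If cell $i$ receives its own contrast signal $u_i$, the linear response in the frequency domain is $\sum_iY_i(s)\hat u_i(s)$. For $N\ge3$, the wiring fixes the order of the nodes up to reflection. Up to this reflection, uniform flicker thus determines the Green's function of the recorded cell, and with it the linear tuning to spatial frequency and velocity.

## Conclusions

In generic, fully driven Wilson–Cowan networks, the first two orders of the response to two tones determine the circuit. The only condition on the wiring is that each cell have a path to the recording site. This gives a precise sense in which the interaction of neural waves can test hypotheses about circuitry, as proposed in [4].

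The result concerns exact data. We give no efficient reconstruction algorithm, no bound on sensitivity to noise, and no explicit description of the exceptional set. When the wiring is unknown, uniqueness holds among regular networks. The recorded signal must be linear in the firing rates, so psychophysical thresholds would require a further model. We do not know whether the theorem extends to stimuli that reach some cells only through other cells.

## Appendix: Candidate cells of a generic network

We prove Lemma 2. We first count the candidates in a limiting network with weak connections, and then pass to generic networks on the given wiring.

### A limiting network

For each unrecorded cell, choose one outgoing edge that starts a shortest path to $O$. These edges form a forest rooted in $O$. Let $P_i$ be the set of cells on the forest path from $i$ to its root, including both ends.

Fix $\lambda_1,\dots,\lambda_n,q_1,\dots,q_n$ algebraically independent over $\mathbb Q$. Until the last subsection, set

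$$
Y_i=\prod_{a\in P_i}e_a,\qquad X_i=e_i,\qquad d_i=\varepsilon-\lambda_i,\qquad R_i=1+\varepsilon e_i .
$$

Let $T_\varepsilon$ be the span of (5) with these choices. The $Y_i$ have no finite zeros. They form a basis of $\mathcal E$, because repeated use of $e_c=e_k+(\lambda_c-\lambda_k)e_ke_c$ gives

$$
e_c=\sum_{b\in P_c}Y_b\prod_{k\in P_b\setminus\{b\}}(\lambda_c-\lambda_k). \tag{A.1}
$$

Substitute $(s+d_i)e_k=1+(\lambda_k-\lambda_i+\varepsilon)e_k$ and $R_k=R_i+\varepsilon(e_k-e_i)$ into (5). For small $\varepsilon$, this shows that $T_\varepsilon$ is spanned by

$$
F_i=Y_i(\sigma)R_i^{[2]},\qquad G_{ik}=Y_i(\sigma)\Big[R_i\circ e_k-\varepsilon^2\kappa_{ik}(e_k-e_i)^{[2]}\Big],\qquad 1\le i,k\le n.
$$

Here $\kappa_{ii}=0$, and for $k\ne i$,

$$
\kappa_{ik}=\frac{q_k}{q_i(\lambda_k-\lambda_i+\varepsilon)-\varepsilon q_k}.
$$

### Equations for the space $T_\varepsilon$

Let $V$ be the span of the functions $\psi(\sigma)\,f\circ f'$ with $\psi\in\mathcal E$ and $f,f'\in\mathbb C\oplus\mathcal E$. Write $f_a$ for the residue of $f$ at $\lambda_a$. Let $\Pi$ keep the partial fractions of a function of $\sigma$ at $\lambda_1,\dots,\lambda_n$ and discard the rest.

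For $\varphi\in V$, define three kinds of coordinates:

- $K$ is the limit of $\varphi$ as $s_1\to\infty$ with $\sigma$ fixed;
- $N_a$ is the result of applying $\Pi$ to the residue of $\varphi$ at $s_1=\lambda_a$, viewed as a function of $\sigma$;
- $M_{ab}$ is the double residue at $s_1=\lambda_a$, $s_2=\lambda_b$.

For $\varphi=\psi(\sigma)\,f\circ f'$ they are

$$
\begin{aligned}
K&=2f(\infty)f'(\infty)\,\psi,\\
N_a&=\Pi\Big[\psi(\sigma)\big(f_af'(\sigma-\lambda_a)+f'_af(\sigma-\lambda_a)\big)\Big],\\
M_{ab}&=\psi(\lambda_a+\lambda_b)\,(f_af'_b+f'_af_b).
\end{aligned} \tag{A.2}
$$

We expand $K=\sum_iK_iY_i$ and $N_a=\sum_iN_{ia}Y_i$.

These coordinates determine $\varphi$. Indeed, suppose they all vanish. The residue at $s_1=\lambda_a$ then has no poles in $\sigma$ and decays at infinity, so it is zero. By symmetry, the residues at $s_2=\lambda_a$ are zero too. For generic fixed $\sigma$, the function $\varphi$ is therefore constant in $s_1$, and it equals $K=0$.

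For $\varphi=\sum_i\alpha_iF_i+\sum_{i,k}\beta_{ik}G_{ik}$, formulas (A.2) give

$$
K_i=\alpha_i,\qquad N=\beta+\varepsilon\operatorname{diag}(\alpha)+\varepsilon\Lambda(\beta)+O(\varepsilon^2),
$$

$$
M_{ab}=\varepsilon(Y_a\beta_{ab}+Y_b\beta_{ba})+\varepsilon^2\delta_{ab}Y_a\alpha_a-\varepsilon^2\sum_{i\ne k}\kappa_{ik}\beta_{ik}Y_i\,(\delta_{ak}-\delta_{ai})(\delta_{bk}-\delta_{bi}).
$$

Here $\Lambda$ is a linear map with coefficients in the field $\mathbb Q(\lambda)$. In the last formula and in (A.3), all the $Y$'s are evaluated at $\lambda_a+\lambda_b$.

For small $\varepsilon$, the map $(\alpha,\beta)\mapsto(K,N)$ is invertible. Hence $\dim T_\varepsilon=n^2+n$, and each $\varphi\in V$ has the same $(K,N)$ as exactly one $\tilde\varphi\in T_\varepsilon$. Put $D_{ab}(\varphi)=M_{ab}(\varphi)-M_{ab}(\tilde\varphi)$. Then $\varphi\in T_\varepsilon$ exactly when all $D_{ab}(\varphi)$ vanish. These linear functionals are analytic in $\varepsilon$, and solving for $(\alpha,\beta)$ gives

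$$
\begin{aligned}
D_{ab}={}&M_{ab}-\varepsilon(Y_aN_{ab}+Y_bN_{ba})+\varepsilon^2\delta_{ab}Y_aK_a+\varepsilon^2L_{ab}(N)\\
&+\varepsilon^2\sum_{i\ne k}\frac{q_k}{q_i}\,\frac{N_{ik}Y_i}{\lambda_k-\lambda_i}\,(\delta_{ak}-\delta_{ai})(\delta_{bk}-\delta_{bi})+O(\varepsilon^3).
\end{aligned} \tag{A.3}
$$

The linear forms $L_{ab}$ have coefficients in $\mathbb Q(\lambda)$, so they do not involve $q$. The error is uniform on bounded subsets of $V$.

One choice of $\mu$ in (6) removes the leading term of (A.3). For a candidate $(\psi,x,\ell)$, put $\rho=\ell x$, so that $\rho_a=\ell(\lambda_a)x_a$. For any $a,b$, possibly equal, let

$$
\varphi^{ab}=\psi(\sigma)\,\rho\circ(\mu x),\qquad \mu=\ell(\lambda_a)(s-\lambda_b)+\ell(\lambda_b)(s-\lambda_a).
$$

Since $\ell$ has degree at most one, $(\ell\circ\mu)(\lambda_a,s)=2\ell(\lambda_a)^2(s-\lambda_b)$. Therefore

$$
M_{ab}(\varphi^{ab})=0,\qquad N_a(\varphi^{ab})=2\ell(\lambda_a)\rho_a\,\Pi\big[(\sigma-\lambda_a-\lambda_b)\,\psi(\sigma)\,x(\sigma-\lambda_a)\big]. \tag{A.4}
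$$

The formula for $N_b$ is obtained by exchanging $a$ and $b$.

We now show that, for small $\varepsilon\neq0$, the only candidates for $T_\varepsilon$ are $(Y_j,e_j,s+d_j)$. Take any sequence of nonzero $\varepsilon\to0$, with a candidate $(\psi,x,\ell)$ for each. Normalize the three entries to unit norm and pass to a convergent subsequence. Stars will denote limits. It suffices to show that the candidates in this subsequence eventually have the stated form.

### Step 1: The function $\rho$ becomes constant

Let $J=\{a:\rho_a^*\ne0\}$, and suppose that $a\in J$. By (A.3), the limit of each function in (6) has $M=0$. Thus

$$
\psi^*(\lambda_a+\lambda_b)\,x_a^*x_b^*\,\big[\ell^*(\lambda_a)\mu(\lambda_b)+\ell^*(\lambda_b)\mu(\lambda_a)\big]=0
$$

for all $b$ and $\mu$. Both $x_a^*$ and $\ell^*(\lambda_a)$ are nonzero, so

$$
\psi^*(\lambda_a+\lambda_b)\,x_b^*=0\qquad\text{for all }a\in J\text{ and all }b. \tag{A.5}
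$$

Fix $a\in J$, and put $J'=J\setminus\{a\}$ and $\gamma(\sigma)=\psi^*(\sigma)x^*(\sigma-\lambda_a)$. By (A.5), this nonzero function has no poles at the points $\lambda_a+\lambda_b$. So $\gamma=\sum_c\gamma_ce_c\in\mathcal E$. We derive $n$ linear equations for its residues.

For $b\in J'$, equation (A.5) gives $\psi^*(2\lambda_b)=0$, while $x^*(2\lambda_b-\lambda_a)$ is finite. Hence

$$
\sum_c\frac{\gamma_c}{2\lambda_b-\lambda_c}=0\qquad(b\in J'). \tag{A.6}
$$

For $b\notin J'$, divide $D_{ab}(\varphi^{ab})=0$ by $\varepsilon$. This gives $Y_aN_{ab}+Y_bN_{ba}\to0$. If $b=a$, the two terms coincide. If $b\ne a$, then $\rho_b\to0$, so $N_{ab}\to0$ by (A.4). In either case $N_{ba}\to0$. By (A.4) and (A.1), this means that

$$
\sum_{c:\ b\in P_c}\gamma_c\,(\lambda_c-\lambda_a-\lambda_b)\prod_{k\in P_b\setminus\{b\}}(\lambda_c-\lambda_k)=0\qquad(b\notin J'). \tag{A.7}
$$

The determinant of (A.6)–(A.7) is a rational function of $\lambda$ with rational coefficients. To see that it is not identically zero, replace $\lambda_b$ by $t\lambda_b$ for $b\in J'$, multiply the rows (A.6) by $t$, and let $t\to0$.

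In the columns $J'$, those rows tend to an invertible Cauchy matrix. In the other columns they tend to zero. The block with $b,c\notin J'$ is triangular in the order of the forest. Its diagonal entries tend to

$$
-\lambda_a\prod_{k\in P_b\setminus\{b\}}(\lambda_b-\lambda_k),
$$

with $\lambda_k$ replaced by zero for $k\in J'$. None of these entries vanishes.

By algebraic independence, the determinant is nonzero at our $\lambda$. This forces $\gamma=0$, a contradiction. Hence $J$ is empty, and $\rho^*=\ell^*x^*$ is a nonzero constant. It follows that $x^*\propto e_j$ and $\ell^*\propto s-\lambda_j$ for some $j$.

### Step 2: The candidate approaches cell $j$

Rescale so that $\ell$ is monic and $\rho(\infty)=1$. Then $x\to e_j$, $\ell\to s-\lambda_j$, and all $\rho_a\to0$. Write

$$
\psi=\sum_i\eta_iY_i,\qquad \rho_a=\varepsilon z_a .
$$

We do not yet know that the $z_a$ are bounded.

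Apply (A.3) to $\varphi=\psi(\sigma)\,\rho\circ x$. For $b\ne j$ we have $x_b=\rho_b/\ell(\lambda_b)$. By (A.2), $K=0$, $N_j\to\psi^*$, and

$$
N_b=\rho_b\,\Pi\Big[\psi(\sigma)\Big(x(\sigma-\lambda_b)+\frac{\rho(\sigma-\lambda_b)}{\ell(\lambda_b)}\Big)\Big]\to0\qquad(b\ne j). \tag{A.8}
$$

Also $M_{jb}=(1+\delta_{jb}+o(1))\,\psi(\lambda_j+\lambda_b)\rho_b$. Dividing $D_{jb}=0$ by $\varepsilon$, we obtain

$$
\psi(\lambda_j+\lambda_b)\,z_b\ \longrightarrow\ \eta_b^*\,Y_b(\lambda_j+\lambda_b)\qquad\text{for every }b. \tag{A.9}
$$

Let

$$
U=\{b:\eta_b^*\ne0\},\qquad B=\{b\in U:\psi^*(\lambda_j+\lambda_b)=0\}.
$$

Scale $\psi$ so that one coordinate of $\eta^*$ equals 1. We prove that $j\in U\setminus B$ by estimating the transcendence degree of $\mathbb F=\mathbb Q(\lambda,\eta^*)$ over $\mathbb Q(\lambda)$ in two ways.

*Upper bound.* The matrix $\big(Y_i(\lambda_j+\lambda_b)\big)_{b,i\in U}$ is invertible. To check this, regard $\lambda_j$ as a variable, multiply the matrix by $\lambda_j$, and let $\lambda_j\to0$. The entries have finite limits, and the limit of entry $(b,i)$ is nonzero exactly when $b\in P_i$. The limiting matrix is thus triangular with nonzero diagonal, and algebraic independence gives the claim.

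So $\eta^*$ is supported in $U$, has one coordinate equal to 1, and satisfies $|B|$ independent homogeneous linear equations over $\mathbb Q(\lambda)$. The transcendence degree is at most $|U|-|B|-1$.

*Lower bound.* For $b\in U\setminus B$, formula (A.9) shows that $z_b$ has a limit $z_b^*\in\mathbb F$. If also $b\ne j$, divide $D_{bb}=0$ by $\varepsilon^2$. Using (A.8) and $N_{ik}\to\eta_i^*\delta_{kj}$, we find

$$
\frac{2\psi^*(2\lambda_b)}{\lambda_b-\lambda_j}\,(z_b^*)^2+z_b^*\,L'_b(\eta^*)+L''_b(\eta^*)+\frac{q_j}{q_b}\,\frac{\eta_b^*\,Y_b(2\lambda_b)}{\lambda_j-\lambda_b}=0,
$$

where $L_b'$ and $L_b''$ are linear forms over $\mathbb Q(\lambda)$. Since $\eta_b^*\neq0$, it follows that $q_j/q_b\in\mathbb F$. These ratios are algebraically independent over $\mathbb Q(\lambda)$. The transcendence degree is therefore at least $|U\setminus(B\cup\{j\})|$.

The two bounds force $j\in U\setminus B$. Thus $\eta_j^*\ne0$, $\rho_j=O(\varepsilon)$, and $\ell(\lambda_j)=\rho_j/x_j=O(\varepsilon)$.

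Next take $b\ne j$, and let $\Delta=\max_{c\ne j}|\rho_c|$. For the function $\varphi^{jb}$, formulas (A.2) and (A.4) give

$$
M_{jb}=0,\qquad N_j=O(\varepsilon^2),\qquad N_b=2\ell(\lambda_b)\rho_b\,\big(\psi^*+o(1)\big),\qquad N_c=O(\Delta)\quad(c\ne j).
$$

The equation $D_{jb}=0$, divided by $\varepsilon$, becomes

$$
2\ell(\lambda_b)\,\rho_b\,\big(\eta_j^*\,Y_j(\lambda_j+\lambda_b)+o(1)\big)=O\big(|\varepsilon|\Delta+|\varepsilon|^2\big).
$$

The coefficient of $\rho_b$ has a nonzero limit. Taking the maximum over $b\ne j$ gives $\Delta=O(\varepsilon^2)$. Hence $z_b\to0$ for $b\ne j$. By (A.9), $\eta_b^*=0$ for $b\ne j$, and then $z_j\to1$. With the normalization $\eta_j=1$, we have shown that

$$
\eta_b\to\delta_{bj},\qquad z_b\to\delta_{bj}\qquad\text{for all }b. \tag{A.10}
$$

### Step 3: The candidate equals cell $j$

The numbers $\eta_b$ ($b\ne j$) and $\rho_1,\dots,\rho_n$ are holomorphic coordinates on the space of triples near $(Y_j,e_j,s-\lambda_j)$. Indeed, the root of $\ell$ is the simple root of the polynomial $\rho\prod_a(s-\lambda_a)$ near $\lambda_j$, and $x=\rho/\ell$.

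Put $\rho_a=\varepsilon z_a$, and consider the $2n-1$ functions

$$
\mathcal F_b=\varepsilon^{-2}D_{bb}\big(\psi(\sigma)\rho^{[2]}\big)\quad(b\ne j),\qquad \mathcal H_b=\varepsilon^{-1}D_{jb}\big(\psi(\sigma)\,\rho\circ x\big)\quad(\text{all }b).
$$

They vanish at every candidate. For $\psi(\sigma)\rho^{[2]}$ and bounded $z$, we have $K=\psi$ and $N_a=\varepsilon z_a\psi+O(\varepsilon^2)$. Together with (A.3) and the formulas preceding (A.9), this shows that the functions extend holomorphically to $\varepsilon=0$, with values

$$
\begin{aligned}
\mathcal F_b&=\psi(2\lambda_b)\,z_b^2+\eta_bY_b(2\lambda_b)(1-2z_b),\\
\mathcal H_b&=(1+\delta_{jb})\big[\psi(\lambda_j+\lambda_b)\,z_b-\eta_bY_b(\lambda_j+\lambda_b)\big].
\end{aligned}
$$

At the limit point (A.10), their differentials in $(\eta,z)$ are

$$
d\mathcal F_b=Y_b(2\lambda_b)\,d\eta_b,\qquad d\mathcal H_b=(1+\delta_{jb})\,Y_j(\lambda_j+\lambda_b)\,dz_b+(\text{terms in }d\eta).
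$$

The Jacobian is invertible. By the implicit function theorem, for small $\varepsilon$ the system has exactly one zero in a fixed neighborhood of that point, and the zero is nondegenerate. Cell $j$ supplies such a zero for every $\varepsilon$, namely $\eta_b=z_b=\delta_{bj}$. So the candidates in our subsequence eventually equal $(Y_j,e_j,s+d_j)$.

We conclude that, for all small $\varepsilon\ne0$, the space $T_\varepsilon$ has exactly $n$ candidates. The Jacobian calculation applies to every $j$, so each candidate is a nondegenerate zero of $2n-1$ of its defining equations.

### Passage to generic networks

Fix such an $\varepsilon$. For each network, multiply the functions in (5) and (6) by $\chi(\sigma)\chi(s_1)\chi(s_2)$. The spaces $T(\theta)$ become subspaces of one fixed space of polynomials, with generators polynomial in $\theta$. Candidates become points $(\chi\psi,\chi x,\ell)$ of the compact space $\mathbb P^{n-1}\times\mathbb P^{n-1}\times\mathbb P^1$. This form of the definition makes sense for every $\theta$. Treat $T_\varepsilon$ in the same way, with $\chi=\prod_a(s-\lambda_a)$.

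Every subspace $T$ of dimension $n^2+n$ sufficiently close to $T_\varepsilon$ has at most $n$ candidates. By compactness, its candidates lie near those of $T_\varepsilon$. The linear functionals used in Step 3 can be extended to the polynomial space and perturbed slightly so that they vanish on $T$. Nondegeneracy then allows at most one candidate near each of the original $n$.

Now define $\theta_t\in\Theta_{\mathcal G}$ as follows. The matrix $A$ has diagonal entries $\lambda_i$, weight $t\ne0$ on the forest edges, and zeros elsewhere. Take $c_i=1$ on $O$, and keep $d$ and $q$ as above. The eigenvalues of this network are the $\lambda_i$, and

$$
Y_i=t^{|P_i|-1}\prod_{a\in P_i}e_a,\qquad X_i=e_i+O(t).
$$

For small $t$ both families are bases of $\mathcal E$, so $H_1$ has $n$ distinct poles. Since this property is the nonvanishing of a discriminant and a resultant, it holds outside a proper algebraic subset of $\Theta_{\mathcal G}$.

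After division by $t^{|P_i|-1}$, the generators (5) of $T(\theta_t)$ converge as $t\to0$ to a basis of $T_\varepsilon$. Fix a small $t\neq0$. Then $T(\theta)$ has at most $n$ candidates for every $\theta$ in an open neighborhood of $\theta_t$ in the complex space $\Theta_{\mathcal G}$.

Finally, projections of constructible sets are constructible, by Chevalley's theorem [18]. So the set of $\theta$ with more than $n$ candidates is constructible. A constructible subset of $\mathbb C^p$ is either dense in the usual topology or contained in a proper algebraic subset. This set misses a nonempty open set, so the second alternative holds. Lemma 2 follows. $\square$
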